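\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\MPP}{\mathrm{MPP}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\D}{\mathscr D}
\newcommand{\Err}{\mathscr E}
\newcommand{\Cset}{\mathsf C}
\newcommand{\Bset}{\mathsf B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Near-optimal simulation of mixed Poisson diffusion models\\ and application to posterior sampling}
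\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed Poisson diffusion model generates data by running a counting process whose intensity is a learned denoiser. Pellerin, Durmus, Berger and Barat proved that shifting the arguments of this denoiser gives the posterior of the Poisson denoising problem. Their samplers for the shifted process either call the denoiser once per photon or come with an error bound that is exponential in a Lipschitz constant.

We determine the worst-case cost of this sampling problem up to logarithmic factors, assuming only that the prior has a finite mean. Up to such factors, our sampler reaches time $T$ with $\E\sum_i\log(1+TX_i)$ calls to the denoiser, where thinning needs $\E\sum_iTX_i$. With a learned denoiser, its cost remains nearly linear in the dimension $d$ and polylogarithmic in the accuracy, and the estimation error is amplified only by a universal constant. We prove that order $d/\log d$ calls are necessary, even with an exact denoiser. We also extend the shift identity to every non-negative linear forward operator. The shift then becomes random, and for every log-concave prior we sample it with a number of calls that is polynomial in the photon count.
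\end{abstract}

\section{Introduction}

Diffusion models reduce sampling to a sequence of denoising problems \citep{ho,song}. Their running time is dominated by calls to a learned denoiser, and for Gaussian noise the number of calls is now well understood. Without any smoothness assumption it can be made nearly linear in the dimension $d$ \citep{benton} and polylogarithmic in the accuracy \citep{ccdr}. With a sufficiently accurate denoiser, its optimal order is $\sqrt d$ up to logarithms \citep{xunprice,accuracy,settling}.

Much less is known when the noise is Poisson, as in the models of \citet{chenzhou} and the mixed Poisson diffusion models (MPDMs) of \citet{pdbb}. Here a signal $X\sim\pi$ on $\R_+^d$ emits photons at rate $X_i$ in coordinate $i$. The vector of counts $Z_t$ is a Markov process whose intensity is the denoiser $K^\pi_t(z)=\E[X\mid Z_t=z]$, and $Z_T/T$ approximates $X$ for large $T$.

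These models are particularly attractive for photon-limited imaging, where one observes $Y\sim\Pois(AX)$ and wants to sample the posterior $\pi^y$. For $A=a\mathrm I_d$, \citet[Theorem 3]{pdbb} prove that
\begin{equation}\label{eq:shift}
K_t^{\pi^y}(z)=K^\pi_{t+a}(z+y).
\end{equation}
A denoiser trained on the prior therefore drives the posterior process as well. They call the resulting method Poisson denoising posterior sampling (PDPS).

Two questions remain. The first is how many calls it takes to turn \eqref{eq:shift} into a sample. Simulation by thinning visits each of the $T\,\E\|X\|_1$ photons, a number that grows polynomially with the accuracy. The guarantee for time discretization \citep[Corollary 1]{pdbb} requires a Lipschitz denoiser and carries the factor $\exp(\int_0^T\mathrm{Lip}(k_t)\,\dd t)$. The second question is what replaces \eqref{eq:shift} for other operators, such as blurs and tomographic projections. For these, the algorithms of \citet{pdbb} rely on approximations whose error is not controlled.

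We obtain three results.
\begin{itemize}
\item In Section~\ref{sec:sim}, we construct a sampler whose cost in each coordinate is the \emph{logarithm} of its photon count, up to polylogarithmic factors (Theorem~\ref{th:upper}). Neither the prior nor the learned denoiser needs any regularity. It implements PDPS with $d\operatorname{polylog}$ calls for every prior with a finite mean (Theorem~\ref{th:pdps}).
\item We prove a lower bound that matches up to logarithmic factors (Theorem~\ref{th:lower}). It holds for arbitrary adaptive algorithms with an exact denoiser. In particular, the $\sqrt d$ rate of Gaussian diffusion is unattainable with Poisson noise.
\item In Section~\ref{sec:inv}, we extend \eqref{eq:shift} to all non-negative matrices $A$ and all priors (Theorem~\ref{th:shift}). For log-concave priors, this gives a posterior sampler of polynomial cost for every operator and every observation (Theorem~\ref{th:mix}).
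\end{itemize}

\paragraph{Notation.}
We write $|x|$ for the $\ell^1$ norm, $\|x\|$ for the Euclidean norm and $\|x\|_0$ for the number of non-zero coordinates. The canonical basis is $(e_i)$. Square roots act coordinatewise, $x^z=\prod_ix_i^{z_i}$ with $0^0=1$, and $z!=\prod_iz_i!$. The law $\Pois(x)$ has independent Poisson coordinates, and its mass function is $\Pois(\cdot\,;x)$. We write $\mu(f)=\int f\dd\mu$. The Hellinger distance is normalized by $\Hel^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$, so that $\Hel^2/2\le\TV\le\Hel$. The letters $C,c$ denote positive universal constants that may change from line to line.

\section{Simulating mixed Poisson diffusion models}\label{sec:sim}

This section describes the sampler and states the two complexity bounds. They are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{A sampler with logarithmic cost per coordinate}

\paragraph{Mixed Poisson processes.}
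Let $\pi$ be a probability on $\R_+^d$ with finite mean and let $X\sim\pi$. We write $(Z_t)\sim\MPP(\pi)$ if, given $X$, the coordinates of $Z$ are independent Poisson processes with rates $X_i$. Given the path up to time $t$, with $Z_t=z$, the law of $X$ is $\pi_t(\dd x\mid z)\propto x^ze^{-t|x|}\pi(\dd x)$. Let $M_t(z)$ be its normalizing constant. When $M_t(z)>0$,
\begin{equation}\label{eq:M}
[K^\pi_t(z)]_i=\frac{M_t(z+e_i)}{M_t(z)},\qquad \partial_t\log M_t(z)=-|K^\pi_t(z)|,
\end{equation}
and otherwise $K^\pi_t(z)=0$ by convention. The process $Z$ is Markov with intensity $K_t^\pi(Z_{t-})$ \citep[Theorem 2]{pdbb}. Moreover $\E\|Z_T/T-X\|^2=\E|X|/T$, so the task is to sample $Z_T$.

\paragraph{The learned denoiser.}
Let $k:(0,\infty)\times\N^d\to\R_+^d$ be any measurable approximation of $K^\pi$. A \emph{call} is one evaluation of the vector $k_t(z)$. We measure its error by
\[
\Err(t_1,t_2)=\int_{t_1}^{t_2}\E\Big\|\sqrt{K_t^\pi(Z_t)}-\sqrt{k_t(Z_t)}\Big\|^2\dd t .
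\]
Let $\D(x,x')=\sum_i\{x_i\log(x_i/x_i')-x_i+x_i'\}$ be the entropic Bregman divergence. Since $\|\sqrt x-\sqrt{x'}\|^2\le\min\{\D(x,x'),|x-x'|\}$, the quantity $\Err$ is at most the excess Bregman training loss. It is also at most the integrated $\ell^1$ error used by \citet{pdbb}.

\paragraph{Simulation algorithm.}
Once a coordinate has emitted many photons, its rate is known to good relative accuracy. We therefore propose its next photons in large batches and correct each batch by rejection. Coordinates with few photons are advanced one photon at a time.

Fix an integer $\ell$ and set $t_j=2^{j-\ell}T$ for $0\le j\le\ell$. The sampler starts from $\hat Z_{t_0}=0$ and goes through the \emph{epochs} $[t_j,t_{j+1}]$ in turn. At the start of an epoch $[t,2t]$, in state $z$, it defines
\[
\Bset=\{i:z_i\ge\ell^3\},\qquad \lambda_i=\frac{z_i}{t}\one_{i\in\Bset},\qquad R=24\ell^3\|z\|_0+8\ell^2,\qquad h=\frac tR .
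\]
Coordinates in $\Bset$ are \emph{bright} and the others are \emph{faint}. It also defines the compact convex set
\begin{equation}\label{eq:C}
\Cset=\Cset(t,z)=\Big\{x\in\R_+^d:\ \max_{i\in\Bset}\frac{|x_i-\lambda_i|}{\lambda_i}\le\frac1\ell,\quad h\sum_{i\in\Bset}\frac{(x_i-\lambda_i)^2}{\lambda_i}\le\frac1\ell,\quad h\sum_{i\notin\Bset}x_i\le\frac18\Big\}.
\end{equation}
These objects stay fixed during the epoch. Each value $k_s(w)$ is replaced by the minimizer $\bar k_s(w)$ of the convex function $x\mapsto\|\sqrt x-\sqrt{k_s(w)}\|^2$ on $\Cset$, with ties broken by least Euclidean norm. For $x\in\Cset$, put $r_i(x)=\log(x_i/\lambda_i)$ if $i\in\Bset$, and $r_i(x)=0$ otherwise.

The epoch is cut into $R$ cells of length $h$. A \emph{step} starts at a time $s$ in a state $w$. It ends at the next faint photon or at the end of the current cell, whichever comes first.

To test a batch $n$ of bright photons proposed for a duration $\tau$, we estimate its log-likelihood ratio as follows. Give the photons independent uniform arrival times in $[0,\tau]$, and let $N_u\in\N^d$ count those that have arrived by time $u$. Draw $U$ uniformly in $[0,1]$, and set
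\begin{equation}\label{eq:G}
\begin{gathered}
u_q=\tau(1-e^{-q-U}),\qquad \kappa_q=\bar k_{s+u_q}(w+N_{u_q}),\\
G(\tau,n)=\sum_{q=0}^{\ell-1}\Big\{\ip{n-N_{u_q}}{r(\kappa_q)}-(\tau-u_q)\big(|\kappa_q|-|\lambda|\big)\Big\}.
\end{gathered}
\end{equation}
This takes $\ell$ calls and $\ell$ binomial draws per coordinate, however large the batch is. The point is that one call gives the effect of every photon that could arrive next. We write $\bar G$ for $G$ clipped to $[-1,1]$.

\begin{algo}[one step from $(s,w)$, with time $b\le h$ left in the cell]\label{alg}
Repeat the following trial until it is accepted.
\begin{enumerate}
\item Toss a fair coin. On heads set $\tau=b$, and on tails draw $\tau$ uniformly in $(0,b)$. Draw $n\sim\Pois(\tau\lambda)$.
\item On tails, select a faint coordinate, choosing $i$ with probability $b\,[\bar k_{s+\tau}(w+n)]_i$. Reject the trial if none is selected.
\item Draw $P\sim\Pois(2)$ and independent copies $\bar G_1,\dots,\bar G_P$ of $\bar G(\tau,n)$. Accept with probability $\prod_{j\le P}(1+\bar G_j)/2$.
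\end{enumerate}
Move to $(s+\tau,w+n)$ on heads, and to $(s+\tau,w+n+e_i)$ on tails.
\end{algo}

\paragraph{Error bounds.}
The cost is governed by
\[
\mathscr H_T(\pi)=\E\sum_{i=1}^d\log(1+TX_i)\ \le\ d\log\Big(1+\frac{T\,\E|X|}{d}\Big).
\]

\begin{theorem}\label{th:upper}
There is a universal constant $C_0$ with the following property. Let $\pi$ have a finite mean, let $T>0$, $\eps\in(0,1/2]$ and $\Lambda\ge\max\{1,T\,\E|X|\}$, and take $\ell=\lceil C_0\log(d\Lambda/\eps)\rceil$. For every denoiser $k$, the output $\hat Z_T$ satisfies
\[
\TV\big(\Law(\hat Z_T),\Law(Z_T)\big)\le\eps+C\sqrt{\Err(0,T)} .
\]
The expected number of calls is at most
\[
C\ell^4\min\Big\{d\ell,\ 1+\mathscr H_T(\pi)+d\ell\sqrt{\Err(0,T)}\Big\}.
\]
\end{theorem}

\begin{remark}
To compare with \citet[Corollary 1]{pdbb}, let $\pi$ be supported on $[0,1]^d$, take $T=\eps^{-2}$, and let $\hat X$ be $\hat Z_T/T$ clipped to the cube. Since $\E|Z_T/T-X|\le d\eps$, the $1$-Wasserstein distance for the $\ell^1$ norm satisfies
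\[
d^{-1}\,\mathscr W_{1,1}(\Law(\hat X),\pi)\le2\eps+C\sqrt{\Err(0,T)}
\]
after $O(d\log^5(d/\eps))$ expected calls. No Lipschitz constant appears. Thinning to the same horizon takes at least $\E|X|/\eps^2$ calls.
\end{remark}

\paragraph{Optimality.}
Theorem~\ref{th:upper} needs $\min\{d,\Lambda\}$ calls to an exact denoiser, up to logarithmic factors. No method does substantially better.

\begin{theorem}\label{th:lower}
Let $T>0$, and let $D=\min\{d,\Lambda\}$ exceed a universal constant. Let $\mathscr P$ be the set of priors on $\R_+^d$ under which $|X|$ is constant and $T|X|\le\Lambda$. Consider a randomized algorithm that accesses $\pi$ only through adaptive calls to $K^\pi$, at arbitrary arguments. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] For every $\pi\in\mathscr P$, its output is within total variation $1/4$ of $\Law(Z_T)$.
\item[(b)] For every $\pi\in\mathscr P$, its output is within $\mathscr W_{1,1}$ distance $\E|X|/20$ of $\pi$.
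\end{enumerate}
Then for some $\pi\in\mathscr P$ its expected number of calls is at least $cD/\log D$.
\end{theorem}

\subsection{Related work and comparison with Gaussian diffusion}

\paragraph{Comparison with Gaussian diffusion models.}
The closest antecedent of Theorem~\ref{th:upper} is the first-order rejection sampler of \citet{ccdr}. We take from it the idea of correcting a step with clipped estimates of a log-likelihood ratio. The last line of the trial is the Poisson estimator that it uses, which is familiar from the exact simulation of diffusions \citep{beskos}.

Two obstacles are specific to counts. The denoiser is trained only on a lattice, so there is no gradient to integrate along a smooth path. We replace that integral by \eqref{eq:G}, which is related to the diagonal formula for multilinear extensions of \citet{owen}. In addition, one faint photon can change the likelihood ratio by a large factor, however short the step. This is why faint coordinates are handled separately.

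The lower bound hides a narrow range of informative noise levels, as do \citet{xunprice}. Such critical windows are used by \citet{chenwang} to separate different diffusion language models. Random affine subspaces were used against conditional-marginal oracles by \citet{anari}. Our construction combines these ideas, and mixes in the uniform law so that the bound holds for an exact denoiser.

\paragraph{Related works.}
Other generative models for counts include those of \citet{shenfeld} and \citet{wei}. Uniformization simulates discrete diffusions without discretization error, at the price of at least one call per jump \citep{chenying}. In chemical kinetics, \citet{mjolsness} accelerate exact simulation by accepting or rejecting many jumps at once, using explicit bounds on the rates. We know of no earlier bound for Poisson diffusion that is polylogarithmic in the horizon and the accuracy.

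\section{Application to Poisson inverse problems}\label{sec:inv}

Let $X\sim\pi$ and $Y\sim\Pois(AX)$, where $A\in\R_+^{d_y\times d}$. Throughout, $y$ is an observation of positive probability and $Z^y\sim\MPP(\pi^y)$. Proofs are in Appendix~\ref{app:inv}.

\paragraph{The denoising problem.}
Together with \eqref{eq:shift}, the bounds above settle the complexity of PDPS up to logarithmic factors.

\begin{theorem}\label{th:pdps}
Let $A=a\mathrm I_d$ with $a>0$, and let $\pi$ be any prior with finite mean. Let $\hat Z^y_T$ be the output of the sampler of Theorem~\ref{th:upper}, run with the denoiser $(t,z)\mapsto k_{t+a}(z+y)$.
\begin{enumerate}
\item[(i)] Let $k=K^\pi$ and $\Lambda=\max\{1,T|K_a^\pi(y)|\}$. For every $y$, we have $\TV(\Law(\hat Z^y_T),\Law(Z^y_T))\le\eps$, and the expected number of calls is at most $C\ell^4(1+\mathscr H_T(\pi^y))$.
\item[(ii)] Let $k$ be arbitrary and $\Lambda=\max\{1,T\,\E|X|/\eps\}$. The expected number of calls is at most $Cd\ell^5$, and
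\[
\sum_y\PP(Y=y)\,\TV\big(\Law(\hat Z^y_T),\Law(Z^y_T)\big)\le2\eps+C\sqrt{\Err(a,a+T)} .
\]
\item[(iii)] For every $a$, Theorem~\ref{th:lower} also holds when the target is $Z_T^y$ or $\pi^y$, already for $y=0$.
\end{enumerate}
\end{theorem}

\paragraph{General linear operators.}
Choose $a>0$ no smaller than any column sum of $A$, and set $\alpha_{0,i}=a-\sum_jA_{ji}$. We can view $Y$ as a degraded version of $Z_a$: a photon emitted in coordinate $i$ reaches detector $j$ with probability $A_{ji}/a$, and is lost with probability $\alpha_{0,i}/a$. These are the latent counts of \citet{shepp}, which also appear in the split Gibbs sampler of \citet{faye}.

Let $m=|y|$, and let $\alpha_1,\dots,\alpha_m$ list the rows of $A$, with row $j$ repeated $y_j$ times. An \emph{allocation} $\xi=(\sigma,v)\in\{1,\dots,d\}^m\times\N^d$ records the origins of the detected photons and the counts of the lost ones. Define
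\begin{equation}\label{eq:nu}
W=W(\xi)=v+\sum_{l=1}^me_{\sigma_l},\qquad \nu(\xi)\propto M_a(W)\,\frac{\alpha_0^v}{v!}\prod_{l=1}^m\alpha_{l,\sigma_l}.
\end{equation}
The \emph{reallocation process} is the Markov jump process on the support of $\nu$ with the following moves.
\begin{itemize}
\item At rate $1$, each $\sigma_l$ is redrawn with probabilities proportional to $\alpha_{l,i}[K_a^\pi(W-e_{\sigma_l})]_i$.
\item Each $v_i$ increases by one at rate $\alpha_{0,i}[K^\pi_a(W)]_i$, and decreases by one at rate $v_i$.
\end{itemize}
This is a version of the origin ensemble method of \citet{sitek} in which the prior enters only through its denoiser at the single time $a$.

\begin{theorem}\label{th:shift}
Let $\pi$ have a finite mean and let $A$ be any non-negative matrix. Draw $\xi\sim\nu$, and then run the counting process $Z^y$ with intensity $K^\pi_{t+a}(Z^y_{t-}+W)$. Then $Z^y\sim\MPP(\pi^y)$, and whenever $\PP(Z_t^y=z)>0$,
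\[
K^{\pi^y}_t(z)=\E\big[K^\pi_{t+a}(z+W)\,\big|\,Z^y_t=z\big].
\]
The reallocation process is non-explosive and reversible with respect to $\nu$. If $\pi((0,\infty)^d)>0$, its law converges to $\nu$ from every starting point.
\end{theorem}

When $A=a\mathrm I_d$ we have $W=y$, and we recover \eqref{eq:shift}. A known additive background in $\Pois(AX)$ is covered by appending a constant coordinate to $X$.

\paragraph{Sampling the shift.}
One should expect an efficient sampler for general operators to need an assumption on the prior, as it does for Gaussian noise \citep{gupta}. We assume log-concavity, but allow dependent coordinates, non-smooth densities and lower-dimensional supports. To initialize the process, set $v=0$ and draw $\sigma_1,\dots,\sigma_m$ in turn, with probabilities proportional to $\alpha_{l,i}[K_a^\pi(e_{\sigma_1}+\dots+e_{\sigma_{l-1}})]_i$.

\begin{theorem}\label{th:mix}
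Let $\pi$ be log-concave, let $A$ and $y$ be arbitrary, and let $\bar m\ge2+\nu(|W|)$ and $\eps\in(0,1/2]$. The reallocation process has spectral gap at least $1/(24\bar m)$. From the initialization above, its law at time $24\bar m\,(2\bar m\log\bar m+\log(1/\eps))$ is within total variation $\eps$ of $\nu$. Reaching this time takes at most $C\bar m^4\log^2(\bar m/\eps)$ expected calls to $K_a^\pi$.
\end{theorem}

Here $\nu(|W|)$ is the posterior mean number of emitted photons. It equals $|y|$ when all column sums are $a$. Using the resulting $W$ as the observation in Theorem~\ref{th:pdps}(i) gives $Z^y_T$ within total variation $2\eps$.

Neither the dimension nor any condition number enters Theorem~\ref{th:mix}. For Gaussian measurements, the guarantee of \citet{xgp} for log-concave priors assumes strong log-concavity and a Lipschitz score, but it allows a learned denoiser, which Theorem~\ref{th:mix} does not. A relaxation time of order $m$ sweeps agrees with the scaling limit found by \citet{ascolani} for allocation samplers in mixture models.

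\section{Conclusion}

For arbitrary priors, generation and posterior denoising with an MPDM cost $\min\{d,\Lambda\}$ denoiser calls in the worst case, up to powers of $\log(d\Lambda/\eps)$. The shift identity holds for every non-negative linear operator once the shift is allowed to be random.

The results have limits. Unlike thinning, our sampler is not exact, and we have not optimized its constants or logarithmic factors. For general operators, the quantitative bound needs a log-concave prior and an exact denoiser. We report no numerical experiments.

\appendix

\section{Simulation algorithm: proof of Theorem~\ref{th:upper}}\label{app:upper}

We take $C_0$ large enough that $\ell\ge400$. The constants $C,c$ below do not depend on $C_0$. We first show that $X$ lies in $\Cset$ with high probability. We then analyse one epoch for a prior supported on $\Cset$, and finally sum over epochs.

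\subsection{Two preliminary lemmas}

\begin{lemma}\label{lem:loc}
For every $x\in\R_+^d$ and $t>0$, if $Z\sim\Pois(tx)$ then $\PP(x\notin\Cset(t,Z))\le3de^{-\ell/16}$.
\end{lemma}

\begin{proof}
Put $\mu=tx$. The Chernoff exponent of a Poisson variable at level $z$ is $\D(z,\mu_i)\ge(\sqrt z-\sqrt{\mu_i})^2$. Hence, outside an event of probability $2de^{-\ell/9}$,
\[
|\sqrt{Z_i}-\sqrt{\mu_i}|\le\sqrt\ell/3\quad\text{for all }i.
\]
For bright $i$ this gives $|\mu_i-Z_i|\le\sqrt{\ell Z_i}\le Z_i/\ell$, which is the first constraint in \eqref{eq:C}. The left side of the second constraint equals $R^{-1}\sum_{i\in\Bset}(\mu_i-Z_i)^2/Z_i\le\ell\|Z\|_0/R\le1/\ell$.

For faint $i$ we have $\mu_i\le2\ell^3$, and $\mu_i\le\ell$ if $Z_i=0$. Let $\Sigma=\sum_{i:\mu_i\le\ell}\mu_i$. The variable $\|Z\|_0$ is a sum of independent Bernoulli variables, with mean $\sum_i(1-e^{-\mu_i})\ge\Sigma/(2\ell)$. If $\Sigma\ge\ell^2$, the Chernoff bound gives $\|Z\|_0\ge\Sigma/(4\ell)$ outside an event of probability $e^{-\ell/16}$. In either case $\Sigma\le\ell^2+4\ell\|Z\|_0$. Therefore
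\[
\sum_{i\notin\Bset}\mu_i\le2\ell^3\|Z\|_0+\Sigma\le3\ell^3\|Z\|_0+\ell^2=R/8,
\]
which is the third constraint.
\end{proof}

The next lemma is a known approximate chain rule \citep{jayram}. We include a short proof.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be two laws of a sequence $(\omega_1,\dots,\omega_n)$. Let $H_j$ be the Hellinger distance between their conditional laws of $\omega_j$ given the past. Then $\Hel^2(P,Q)\le18\,\E_P\sum_jH_j^2$.
\end{lemma}

\begin{proof}
Work under $P$ and put $S=\E\sum_jH_j^2$. Let $V_j^2$ be the density of the absolutely continuous part of the $j$th conditional law of $Q$ with respect to that of $P$. With $U_j=V_1\cdots V_j$, we have $\Hel^2(P,Q)=2\E(1-U_n)$. Given the past, $V_j$ has mean $1-H_j^2/2$ and variance at most $H_j^2$.

Let $J$ be the first index with $U_J>2$, or $n$ if there is none. The Doob decomposition gives $U_J=1+\mathcal M-\mathcal A$, where $\E\mathcal M=0$, $\E\mathcal M^2\le4S$, $\mathcal A\ge0$ and $\E\mathcal A\le S$. If $U_J>2$, then $U_J\le2(U_J-1)^2\le2\mathcal M^2$. Otherwise $J=n$. In both cases $U_J-U_n\le2\mathcal M^2$, so $\E(1-U_n)\le S+8S$.
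\end{proof}

By letting $n\to\infty$, the lemma also applies to the final states of two procedures that stop after an almost surely finite number of steps.

\subsection{Analysis of one epoch}

Fix an epoch $[t,2t]$ and its initial state $z$. Let $\rho$ be a probability supported on $\Cset$. Let $Z'$ start from $z$ at time $t$ and have, given $X'\sim\rho$, Poisson increments with rate $X'$. Define
\[
K'_s(w)=\E[X'\mid Z'_s=w],\qquad \eta(s,w)=\Big\|\sqrt{K'_s(w)}-\sqrt{\bar k_s(w)}\Big\|^2 .
\]

\begin{lemma}\label{lem:epoch}
The state $\hat Z_{2t}$ returned at the end of the epoch satisfies
\[
\Hel^2\big(\Law(Z'_{2t}),\Law(\hat Z_{2t})\big)\le C\int_t^{2t}\E\,\eta(s,Z'_s)\,\dd s+CRe^{-c\ell}.
\]
For every $k$, the epoch uses at most $C\ell R$ calls in expectation.
\end{lemma}

\begin{proof}
By convexity, $K'$ takes its values in $\Cset$ at all states that $Z'$ can reach. Adding bright photons preserves reachability, since $x_i>0$ for $x\in\Cset$ and $i\in\Bset$. The identities \eqref{eq:M} hold for $K'$ with $M'_s(w)=\int x^{w-z}e^{-(s-t)|x|}\rho(\dd x)$.

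\emph{1. Bounds on $\Cset$.}
For $x\in\Cset$ we have $\D(\lambda,x)=|x|-|\lambda|-\ip{\lambda}{r(x)}$. For $|u|\le1/2$, we have $|\log(1+u)|\le2|u|$ and $0\le u-\log(1+u)\le u^2$. Hence
\begin{equation}\label{eq:b1}
\max_i|r_i(x)|\le\frac2\ell,\qquad\sum_i\lambda_ir_i(x)^2\le\frac4{\ell h},\qquad0\le\D(\lambda,x)\le\frac1{4h}.
\end{equation}
For $x,x'\in\Cset$ and $\eta=\|\sqrt x-\sqrt{x'}\|^2$, we also have
\begin{equation}\label{eq:b2}
\eta\le\frac Ch,\qquad\sum_i\lambda_i\big(r_i(x)-r_i(x')\big)^2\le C\eta,\qquad\big|\D(\lambda,x)-\D(\lambda,x')\big|^2\le\frac{C\eta}h .
\end{equation}
The first two bounds follow from \eqref{eq:C}, because $x_i,x_i'\in[\lambda_i/2,2\lambda_i]$ on $\Bset$. For the third, the mean value theorem bounds the difference by
\[
2\sum_{i\in\Bset}|x_i-x_i'|\,\frac{|x_i-\lambda_i|+|x'_i-\lambda_i|}{\lambda_i}+\sum_{i\notin\Bset}\big|\sqrt{x_i}-\sqrt{x_i'}\big|\big(\sqrt{x_i}+\sqrt{x_i'}\big).
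\]
By Cauchy--Schwarz and \eqref{eq:C}, both sums are at most $C\sqrt{\eta/h}$.

\emph{2. The law of a step.}
Cut the path of $Z'$ into steps by the same rule as in the algorithm. Consider a step from a reachable $(s,w)$, with time $b$ left in the cell. For $n$ supported on $\Bset$, the probability that $Z'_{s+u}=w+n$ is
\begin{equation}\label{eq:phi}
\frac{u^{|n|}}{n!}\frac{M'_{s+u}(w+n)}{M'_s(w)}=\Pois(n;u\lambda)\,e^{\varphi(u,n)},\qquad\varphi(u,n)=\log\frac{M'_{s+u}(w+n)}{\lambda^nM'_s(w)}+u|\lambda| .
\end{equation}
The outcome of the step is therefore distributed as $\mu$, where
\[
\mu(b,n)=\Pois(n;b\lambda)e^{\varphi(b,n)},\qquad\mu(\dd\tau,n,i)=\Pois(n;\tau\lambda)e^{\varphi(\tau,n)}[K'_{s+\tau}(w+n)]_i\,\dd\tau .
\]
The first formula describes reaching the end of the cell. The second describes a first faint photon, in coordinate $i$, after a time $\tau<b$.

Put $\psi(\tau,n)=\E\,\bar G(\tau,n)$. Line 3 of Algorithm~\ref{alg} accepts with probability $\E[((1+\psi)/2)^P]=e^{\psi-1}$. So the accepted part of one trial is the measure $\hat\mu/(2e)$, where $\hat\mu$ is defined like $\mu$ with $\psi,\bar k$ in place of $\varphi,K'$. The algorithm's step has law $\hat\mu$, normalized.

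Under $\hat\mu$, reaching the end of the cell has mass at least $e^{-1}$, and faint photons have mass at most $e/8<e^{-1}$. Thus a trial is accepted with probability at least $1/(2e^2)$, and a step ends the cell with probability at least $1/2$. A trial uses at most $1+2\ell$ calls in expectation. This proves the bound on the cost.

\emph{3. The mean of $G$.}
Fix $\tau\le b$. Let $\E_0$ denote expectation when $N$ is a Poisson process with rate $\lambda$, and put $\tilde N_u=N_u-u\lambda$. The proposal $n$ and the arrival times in \eqref{eq:G} have exactly this law, with $n=N_\tau$. For $\kappa\in\{K',\bar k\}$, write $\kappa(u)=\kappa_{s+u}(w+N_{u-})$ and define
\begin{equation}\label{eq:S}
\begin{aligned}
S^\kappa_v&=\int_0^v\ip{r(\kappa(u))}{\dd N_u}-\int_0^v\big(|\kappa(u)|-|\lambda|\big)\dd u\\
&=\int_0^v\ip{r(\kappa(u))}{\dd\tilde N_u}-\int_0^v\D(\lambda,\kappa(u))\,\dd u .
\end{aligned}
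\end{equation}
By \eqref{eq:M}, the first expression telescopes when $\kappa=K'$, so that $S^{K'}_\tau=\varphi(\tau,N_\tau)$.

Let $\tau'=\tau(1-e^{-\ell})$. Averaging a sum $\sum_{q<\ell}g(u_q)$ over $U$ gives $\int_0^{\tau'}g(u)\,\dd u/(\tau-u)$. Given $N_\tau=n$, the process $N$ has intensity $(n-N_{u-})/(\tau-u)$. The compensation formula then yields
\begin{equation}\label{eq:mean}
\E_0[G\mid N_\tau]=\E_0\big[S^{\bar k}_{\tau'}\mid N_\tau\big].
\end{equation}

\emph{4. Tail bounds.}
We claim that
\begin{equation}\label{eq:tail}
\E_0\big[e^{|F|}\one_{|F|>1}\big]\le Ce^{-c\ell}\qquad\text{for }F=G\text{ and for }F=\varphi(\tau,N_\tau).
\end{equation}
Condition on $U$ and write
\[
G=\int_0^\tau\ip{f_u}{\dd\tilde N_u}-\sum_q(\tau-u_q)\D(\lambda,\kappa_q),\qquad f_u=\sum_{q:\,u_q<u}r(\kappa_q).
\]
Since $\sum_q(\tau-u_q)\le2h$, the last sum in $G$ lies in $[0,1/2]$. The process $f$ is bounded and predictable. It is a sum of at most $L(u)=1+\log(\tau/(\tau-u))$ terms, so \eqref{eq:b1} gives
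\[
|f_{u,i}|\le\frac{2L(u)}\ell,\qquad\sum_i\lambda_if_{u,i}^2\le\frac{4L(u)^2}{\ell h}.
\]
By \eqref{eq:S}, $\varphi(\tau,N_\tau)$ has a decomposition satisfying the same bounds.

Take $\theta=\ell/400$, so that $\theta|f_{u,i}|\le L(u)/2$. Since $\int_0^\tau L^2e^{L/2}\dd u=26\sqrt e\,\tau\le43h$,
\[
\int_0^\tau\sum_i\lambda_i\big(e^{\pm\theta f_{u,i}}-1\mp\theta f_{u,i}\big)\dd u\le\frac{2\theta^2}{\ell h}\int_0^\tau L^2e^{L/2}\dd u\le\frac{86\,\theta^2}\ell\le\frac\theta4 .
\]
The exponential martingale of $N$ now gives $\E_0e^{\theta|F|}\le2e^{3\theta/4}$. As $\theta\ge1$, we have $e^{|F|}\le e^{1-\theta}e^{\theta|F|}$ on $\{|F|>1\}$. This proves \eqref{eq:tail}.

\emph{5. The error of a step.}
Let $I=\int_0^b\E_0\,\eta(s+u,w+N_u)\,\dd u$. The It\^o isometry and Cauchy--Schwarz, applied to \eqref{eq:S} with \eqref{eq:b1} and \eqref{eq:b2}, give
\[
\E_0\big(S_\tau^{\bar k}-S_\tau^{K'}\big)^2\le CI,\qquad\E_0\big(S_\tau^{\bar k}-S_{\tau'}^{\bar k}\big)^2\le Ce^{-\ell}.
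\]
Also $\E_0(G-\bar G)^2\le Ce^{-c\ell}$ by \eqref{eq:tail}. Evaluate $\varphi$ and $\psi$ at $(\tau,N_\tau)$. By \eqref{eq:mean} and conditional Jensen, $\E_0(\varphi-\psi)^2\le C(I+e^{-c\ell})$. Using $|\psi|\le1$, and \eqref{eq:tail} on the event $|\varphi|>1$, we deduce
\begin{equation}\label{eq:exp}
\E_0\big(e^{\varphi/2}-e^{\psi/2}\big)^2\le C(I+e^{-c\ell})\qquad\text{for every }\tau\le b.\end{equation}
For the outcomes with a faint photon,
\[
\sum_{i\notin\Bset}\Big(e^{\varphi/2}\sqrt{K'_i}-e^{\psi/2}\sqrt{\bar k_i}\Big)^2\le\frac1{4h}\big(e^{\varphi/2}-e^{\psi/2}\big)^2+2e\,\eta(s+\tau,w+N_\tau).
\]
Take expectations, integrate over $\tau<b$, and add \eqref{eq:exp} at $\tau=b$. This gives $\int(\sqrt{\dd\mu}-\sqrt{\dd\hat\mu})^2\le C(I+e^{-c\ell})$. Normalizing $\hat\mu$ costs at most a factor $4$, because normalizing a vector at most doubles its distance to a given unit vector.

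\emph{6. Summing over steps.}
We have $1\le e^{1+\varphi}+\one_{\varphi<-1}$ and $\eta\le C/h$. So \eqref{eq:tail} implies
\[
I\le e\int_0^b\E_0\big[e^{\varphi(u,N_u)}\eta(s+u,w+N_u)\big]\dd u+Ce^{-c\ell}.
\]
By \eqref{eq:phi}, the integral is the expected integral of $\eta$ along the path of $Z'$ during this step. The steps of $Z'$ partition $[t,2t]$, and their expected number is at most $R+t/(8h)\le2R$. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\subsection{Summing over epochs}

\paragraph{Accuracy.}
Let $Z\sim\MPP(\pi)$ have rate $X$ and natural filtration $(\mathcal F_s)$. Fix an epoch $[t,2t]$, and define
\[
E=\{X\notin\Cset(t,Z_t)\},\qquad p(z)=\PP(E\mid Z_t=z).
\]
Let $H(z)$ be the Hellinger distance between $\Law(Z_{2t}\mid Z_t=z)$ and the output of the epoch started from $z$. If $p(z)>1/2$, then $H(z)^2\le2\le4p(z)$.

Otherwise, apply Lemma~\ref{lem:epoch} with $\rho=\Law(X\mid Z_t=z,E^c)$. Conditioning on $E^c$ changes the law of $Z_{2t}$ by at most $p(z)$ in total variation, and it at most doubles the expectation of a non-negative variable. Hence
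\[
H(z)^2\le4p(z)+C\int_t^{2t}\E\big[\one_{E^c}\,\eta(s,Z_s)\mid Z_t=z\big]\dd s+CRe^{-c\ell}.
\]
Omit the arguments $(s,Z_s)$. Since $K'\in\Cset$ and $\bar k$ is a closest point of $\Cset$ to $k$,
\[
\eta\le4\big\|\sqrt{K'}-\sqrt k\big\|^2\le8\,|K'-K^\pi|+8\big\|\sqrt{K^\pi}-\sqrt k\big\|^2 .
\]
Next, $K^\pi=\PP(E^c\mid\mathcal F_s)K'+\E[X\one_E\mid\mathcal F_s]$, and $t|K'|\le2|z|+R$ by \eqref{eq:C}. Therefore
\[
t\,|K'-K^\pi|\le\E\big[\one_E\,(2|z|+R+t|X|)\mid\mathcal F_s\big].
\]
We now average over $z=Z_t$, using $R\le32d\ell^3$. By Lemma~\ref{lem:loc}, $\PP(E\mid X)\le3de^{-\ell/16}$. By Cauchy--Schwarz, $\E[\one_E|Z_t|\mid X]\le\PP(E\mid X)^{1/2}(1+t|X|)$. Since $t\,\E|X|\le\Lambda$, we obtain
\[
\E H(Z_t)^2\le C\,\Err(t,2t)+Cd^2\ell^3\Lambda e^{-c\ell}.
\]
The initial error satisfies $\Hel^2(\Law(Z_{t_0}),\delta_0)\le2\PP(Z_{t_0}\ne0)\le2^{1-\ell}\Lambda$. Apply Lemma~\ref{lem:chain} to the Markov chains $(Z_{t_j})$ and $(\hat Z_{t_j})$. If $C_0$ is large enough, then for every $j\le\ell$,
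\begin{equation}\label{eq:final}
\TV\big(\Law(\hat Z_{t_j}),\Law(Z_{t_j})\big)\le C\sqrt{\Err(0,T)}+C\sqrt{d^2\ell^4\Lambda e^{-c\ell}}\le C\sqrt{\Err(0,T)}+\frac\eps{d\ell}.
\end{equation}

\paragraph{Cost.}
By Lemma~\ref{lem:epoch}, the expected number of calls is at most $C\ell^4(1+\sum_{j<\ell}\E\|\hat Z_{t_j}\|_0)$. This is at most $Cd\ell^5$. For the other bound, \eqref{eq:final} allows us to replace $\hat Z$ by $Z$ in the sum, at an additive cost of $1+Cd\ell\sqrt{\Err(0,T)}$. Finally, for $u\ge0$,
\[
1-e^{-u}\le\min\{1,u\}\le\frac{3u}{1+2u}\le3\log\frac{1+2u}{1+u}.
\]
Taking $u=t_jX_i$ and telescoping in $j$ gives $\sum_{j<\ell}\E\|Z_{t_j}\|_0\le3\mathscr H_T(\pi)$. \qed

\section{Lower bound: proof of Theorem~\ref{th:lower}}\label{app:lower}

\paragraph{The priors.}
Let $p=\lfloor D/2\rfloor$. Encode a word in $\mathbb F_2^p$ using one pair of coordinates for each bit. The coordinate selected by the bit equals $2/T$, and the other equals $0$. Any unused coordinates equal $0$. Every law on words then gives a prior in $\mathscr P$. Let $\pi_0$ correspond to the uniform law.

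Draw $\kappa$ uniformly in $\{1,\dots,\lfloor p/10\rfloor\}$. Given $\kappa$, draw $\Gamma\in\mathbb F_2^{p\times\kappa}$ and $\gamma\in\mathbb F_2^p$ uniformly and independently. Let $\mathsf S=\gamma+\Gamma\mathbb F_2^\kappa$, and let $\pi$ be the equal mixture of $\pi_0$ and the uniform law on $\mathsf S$.

\paragraph{One call.}
Fix a query $(t,z)$. If $z$ is positive on an unused coordinate, or on both coordinates of a pair, both denoisers return $0$. Otherwise $z$ prescribes the bits on some set $J$. For either prior, the denoising law is then the prior conditioned on these bits.

If no word of $\mathsf S$ has the prescribed bits, the two denoisers agree. They also agree if no row of $\Gamma$ outside $J$ lies in the span of the rows in $J$, because each remaining bit is then unbiased. Given $\kappa$, the first condition fails with probability at most $2^{\kappa-|J|}$, and the second with probability at most $p\,2^{|J|-\kappa}$. Hence
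\[
\PP\big(K^\pi_t(z)\ne K_t^{\pi_0}(z)\big)\le\frac1{\lfloor p/10\rfloor}\sum_\kappa\min\big\{1,2^{\kappa-|J|},p\,2^{|J|-\kappa}\big\}\le\frac{\log_2p+4}{\lfloor p/10\rfloor}.
\]

\paragraph{Adaptive calls.}
Let $Q$ be the expected number of calls of the algorithm on $\pi_0$. This run is independent of $\pi$. With the same internal randomness, the runs on $\pi$ and $\pi_0$ coincide unless one of the queries of the latter receives a different answer. This happens with probability at most $CQ\log p/p$.

Decode an output vector by selecting the larger coordinate of each pair, with a fixed rule for ties. Call the output \emph{close} if the decoded word is within Hamming distance $p/4$ of $\mathsf S$. By Hoeffding's inequality and a union bound over $\mathsf S$, the output of the run on $\pi_0$ is close with probability at most $2^{p/10}e^{-p/8}=o(1)$. The output on $\pi$ is therefore close with probability at most $CQ\log p/p+o(1)$.

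Under $\pi$, the word belongs to $\mathsf S$ with probability at least $1/2$. The vector $Z_T$ reveals each bit independently with probability $1-e^{-2}>3/4$. So under (a), the output is close with probability at least $1/4-o(1)$. Under (b), each wrongly decoded bit contributes at least $2/T$ to the $\ell^1$ error. By Markov's inequality, the output is then close with probability at least $1/2-1/5$. In both cases $Q\ge cp/\log p$ for large $p$. \qed

\section{Inverse problems: proofs of Section~\ref{sec:inv}}\label{app:inv}

\subsection{Proof of Theorem~\ref{th:pdps}}

Apply Theorem~\ref{th:upper} to the prior $\pi^y=\pi_a(\cdot\mid y)$. Its mean is $K_a^\pi(y)$ and its denoiser is given by \eqref{eq:shift}. This proves (i).

For (ii), Markov's inequality gives $T|K_a^\pi(Y)|\le\Lambda$ with probability at least $1-\eps$. The variable $Y+Z_t^Y$ has the law of $Z_{a+t}$. Hence the error of the shifted denoiser for $\pi^y$ on $[0,T]$, averaged over $y$, equals $\Err(a,a+T)$. Jensen's inequality gives the accuracy bound. The bound $Cd\ell^5$ on the cost holds for every input.

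For (iii), $|X|$ is constant under each $\pi\in\mathscr P$, so $\pi^y=\pi$ when $y=0$. \qed

\subsection{Proof of Theorem~\ref{th:shift}}

Write $S(x)=\ip{\alpha_0}x$ and $L_l(x)=\ip{\alpha_l}x$ for $1\le l\le m$. Then
\begin{equation}\label{eq:post}
\pi^y(\dd x)\propto e^{S(x)-a|x|}\prod_{l=1}^mL_l(x)\,\pi(\dd x).
\end{equation}
For $x$ with all $L_l(x)>0$, let $P_x$ be the law on allocations under which $\sigma_1,\dots,\sigma_m,v$ are independent, $P_x(\sigma_l=i)=\alpha_{l,i}x_i/L_l(x)$, and $v\sim\Pois((\alpha_{0,i}x_i)_i)$. Multiplying by \eqref{eq:post} gives the joint law
\begin{equation}\label{eq:joint}
\pi^y(\dd x)P_x(\xi)\propto\frac{\alpha_0^v}{v!}\Big(\prod_l\alpha_{l,\sigma_l}\Big)x^{W(\xi)}e^{-a|x|}\pi(\dd x).
\end{equation}
Under this law, $\xi\sim\nu$, and $X$ given $\xi$ has law $\pi_a(\cdot\mid W)$. By \eqref{eq:shift}, the process in the theorem is $\MPP(\pi_a(\cdot\mid W))$ given $\xi$. We may therefore realize it as a Poisson process with rate $X$, so it is $\MPP(\pi^y)$. The formula for its denoiser is the tower property applied to $\E[X\mid\xi,Z_t^y]=K^\pi_{t+a}(Z_t^y+W)$.

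By \eqref{eq:M} and \eqref{eq:nu}, the first move redraws $\sigma_l$ from its conditional law under $\nu$. The other moves satisfy the detailed balance relation
\[
\nu(\sigma,v)\,\alpha_{0,i}[K_a^\pi(W)]_i=\nu(\sigma,v+e_i)\,(v_i+1).
\]
The mean total rate under $\nu$ is $m+2\pi^y(S)<\infty$. The jump chain thus has a finite invariant measure and is recurrent, which rules out explosion.

If $\pi((0,\infty)^d)>0$, then $M_a>0$ everywhere and the moves connect the support of $\nu$. Convergence follows from the ergodic theorem for irreducible positive recurrent chains. \qed

\subsection{Proof of Theorem~\ref{th:mix}}

Put $\bar s=\pi^y(S)$, so that $\nu(|W|)=m+\bar s$. The posterior \eqref{eq:post} is log-concave. We reduce the spectral gap to an inequality on segments by the localization method of \citet{ls}. The geometry on each segment is that of the cross-ratio distance used by \citet{lovasz}.

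\paragraph{Localization.}
A \emph{needle} is a point mass or a probability with log-affine density on a segment. We use the following theorem of \citet{fg}. Let $g$ be continuous on a compact convex set, and consider the log-concave probabilities $\mu$ on this set with $\mu(g)\ge0$. A continuous linear functional attains its maximum over these at a point mass, or at a needle $\rho$ with $\rho(g)=0$. This has the following consequence.
\begin{quote}
(L) If $\Theta$ is continuous and $\rho(\Theta)\le0$ for all needles with $\rho(g)=0$, then $\mu(\Theta)\le0$ for all log-concave $\mu$ with $\mu(g)=0$.
\end{quote}
Indeed, $\Theta\le0$ on $\{g=0\}$. By compactness, for each $\delta>0$ there is a $B$ such that $\Theta-Bg\le\delta$ on $\{g\ge0\}$. Apply the theorem to $\mu\mapsto\mu(\Theta-Bg)$ and let $\delta\to0$.

\paragraph{An inequality on needles.}
Let $f$ be a bounded function on allocations. Put $F(x)=P_x(f)$ and $\Gamma(x)=\Var_{P_x}(f)$. These functions are smooth where all $L_l>0$, because $e^SF\prod_lL_l$ is an entire power series, and likewise with $f^2$ in place of $f$.

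Consider a needle $\rho$ in this region, on the segment $x(u)=(1-u)x^0+ux^1$. Let $p(u)\propto e^{\beta u}$ be its density on $[0,1]$ and $\Pi$ its distribution function. We have
\[
J(u):=\frac{p(u)}{\Pi(u)(1-\Pi(u))}=\frac\beta2\Big(\coth\frac{\beta u}2+\coth\frac{\beta(1-u)}2\Big)\ge\max\Big\{|\beta|,\frac1{u(1-u)}\Big\},
\]
where the case $\beta=0$ is understood by continuity. The means of $u$ and $1-u$ under $\rho$ are both at least $|\beta|^{-1}-(e^{|\beta|}-1)^{-1}\ge(2+|\beta|)^{-1}$. Since $J\ge4$, it follows that $S(x^0)+S(x^1)\le\frac32J\rho(S)$.

For each coordinate that is not identically zero, $x_i'(u)/x_i(u)$ lies in $[-1/(1-u),1/u]$. This interval contains $0$ and has length at most $J$. So the Fisher information of each $\sigma_l$ about $u$ is at most $J^2/4$. That of $v$ is
\[
\sum_i\alpha_{0,i}\frac{x_i'(u)^2}{x_i(u)}\le J\big(S(x^0)+S(x^1)\big)\le\tfrac32J^2\rho(S).
\]
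Let $\omega(s)=2(1+m+6s)^{-1/2}$. The Cram\'er--Rao inequality gives $|\frac{\dd}{\dd u}F(x(u))|\le J\sqrt\Gamma/\omega(\rho(S))$.

Let $\chi:\R\to[0,1]$ be smooth and non-decreasing, and put $H=\chi(F)$. For independent $x,\tilde x\sim\rho$,
\[
\Var_\rho(H)\le\tfrac12\E|H(x)-H(\tilde x)|\le\int_0^1\Big|\frac{\dd}{\dd u}H(x(u))\Big|\,\Pi(1-\Pi)\,\dd u.
\]
Consequently
\begin{equation}\label{eq:needle}
\omega(\rho(S))\Var_\rho(H)\le\rho\big(\chi'(F)\sqrt\Gamma\big).
\end{equation}
This also holds trivially for point masses.

\paragraph{The spectral gap.}
Let $\mu$ be $\pi^y$ conditioned on the compact convex set $\{|x|\le B,\ L_l(x)\ge1/B\text{ for all }l\}$, with $B$ large. Put $h_0=\mu(H)$, and let $\omega_0\le\omega$ be the tangent line of the convex function $\omega$ at $\mu(S)$.

For a needle with $\rho(H)=h_0$, we have $\Var_\rho(H)=h_0(1-h_0)-\rho(H(1-H))$. Since $\omega\le2$, \eqref{eq:needle} gives
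\[
h_0(1-h_0)\,\rho(\omega_0(S))\le\rho\big(\chi'(F)\sqrt\Gamma+2H(1-H)\big).
\]
This inequality is linear in $\rho$. By (L) with $g=H-h_0$, it holds for $\mu$:
\[
\omega(\mu(S))\,\mu(H)(1-\mu(H))\le\mu\big(\chi'(F)\sqrt\Gamma+2H(1-H)\big).
\]
Subtract a constant from $f$ so that $F$ has median $0$ under $\mu$. Take $\chi=\chi_0((\cdot-\theta)/\delta)$, where $\chi_0$ rises smoothly from $0$ to $1$ on $[0,1]$. Multiply by $|\theta|$, integrate over $\theta\in\R$, and let $\delta\to0$. The term $H(1-H)$ contributes $O(\delta)$. By Fatou's lemma,
\[
\mu\big(|F|\sqrt\Gamma\big)\ge\omega(\mu(S))\int_\R|\theta|\,\mu(F>\theta)\,\mu(F\le\theta)\,\dd\theta\ge\tfrac14\,\omega(\mu(S))\,\mu(F^2).
\]
Apply Cauchy--Schwarz and let $B\to\infty$. This gives $\Var_{\pi^y}(F)\le4(1+m+6\bar s)\,\pi^y(\Gamma)$, and so
\[
\Var_\nu(f)=\Var_{\pi^y}(F)+\pi^y(\Gamma)\le24\bar m\,\pi^y(\Gamma).
\]

Apply the Efron--Stein and Poisson Poincar\'e inequalities to the product measure $P_x$, and average under \eqref{eq:joint}. Writing $\sigma_{-l}$ for the origins other than $\sigma_l$,
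\[
\pi^y(\Gamma)\le\sum_l\E\Var(f\mid X,\sigma_{-l},v)+\sum_i\alpha_{0,i}\,\E\big[X_i\,(f(\sigma,v+e_i)-f(\sigma,v))^2\big].
\]
Removing $X$ from the conditioning can only increase the first sum. In the second sum, $\E[X\mid\xi]=K_a^\pi(W)$. The resulting bound is exactly the Dirichlet form of the reallocation process at $f$. This proves the gap bound for bounded $f$, and truncation extends it to $L^2(\nu)$.

\paragraph{The initialization.}
Let $\rho_0=\pi_a(\cdot\mid0)$, which is log-concave. We claim that, for $|z|=l-1$,
\begin{equation}\label{eq:PL}
\rho_0(L_l\,x^z)\ge\frac{\rho_0(L_l)\,\rho_0(x^z)}{el}.
\end{equation}
The case $l=1$ is trivial. For $l\ge2$, take $\theta=1/l$. At the point $(1-\theta)x+\theta\tilde x$, the function $L_l\,x^z$ is at least $\theta(1-\theta)^{l-1}x^zL_l(\tilde x)$, and $\theta(1-\theta)^{l-1}\ge1/(el)$. The Pr\'ekopa--Leindler inequality for $\rho_0$ gives
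\[
\rho_0(L_l\,x^z)\ge\frac1{el}\,\|x^z\|_{L^{1/(1-\theta)}(\rho_0)}\,\|L_l\|_{L^{1/\theta}(\rho_0)},
\]
which implies \eqref{eq:PL}. In particular, the initialization is well defined.

Let $q_0$ be its law and put $z_l=e_{\sigma_1}+\dots+e_{\sigma_l}$. Telescoping with \eqref{eq:M}, we find
\[
\frac{q_0(\sigma,0)}{\nu(\sigma,0)}=\frac{\rho_0(e^S\prod_lL_l)}{\prod_l\ip{\alpha_l}{K_a^\pi(z_{l-1})}}.
\]
By \eqref{eq:PL}, the denominator is at least $\prod_l\rho_0(L_l)/(e^mm!)$.

A non-negative log-concave variable $\zeta$ satisfies $\E\zeta^j\le j!\,(\E\zeta)^j$ for all integers $j\ge1$ \citep{barlow}. Combining this with the inequalities of Jensen and H\"older bounds the numerator:
\[
\rho_0\Big(e^S\prod_lL_l\Big)=\frac{\rho_0(\prod_lL_l)}{\pi^y(e^{-S})}\le e^{\bar s}\,m!\prod_l\rho_0(L_l).
\]
Hence $q_0\le\Omega\nu$ with $\Omega=e^{m+\bar s}(m!)^2$, and $\log\Omega\le4\bar m\log\bar m$. The law $q_t$ at time $t$ then satisfies $q_t\le\Omega\nu$ and $\TV(q_t,\nu)\le\sqrt\Omega\,e^{-t/(24\bar m)}$. This gives the stated time.

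\paragraph{The number of calls.}
The total birth rate in state $\xi$ is $b(\xi)=\E[S(X)\mid\xi]$. It vanishes if $\bar s=0$. Otherwise, Jensen's inequality and the moment bound give $\nu(e^{b/(2\bar s)})\le\pi^y(e^{S/(2\bar s)})\le2$. By Jensen's inequality again, $q_t(b)\le2\bar s\log(2\Omega)$ for all $t$.

Since $v=0$ initially, there are no more deaths than births. The initialization uses $m+1$ calls, and each later event uses at most two. The expected number of calls up to time $t$ is therefore at most
\[
m+1+2t\big(m+4\bar s\log(2\Omega)\big).
\]
At the stated time, this is at most $C\bar m^4\log^2(\bar m/\eps)$. \qed

\end{document}
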